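# Rhythm Approximation and Memory Pathways in Feedforward Spiking Neural Networks with Periodic Input: Constructions and Nearly Matching Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

She, Dash and Mukhopadhyay measure the capacity of a feedforward spiking neural network (SNN) by its memory pathways, the sets of neurons that fire as the period of a regular input varies. For layer widths $\lambda_1,\dots,\lambda_m$ they give $\prod_l\lambda_l$ as the least upper bound on their number. We show that this bound can be exceeded exponentially. In their layered leaky integrate-and-fire model, with reset to rest, no refractory period and unlimited observation time, the maximum lies between $(\lambda_1-5)\prod_{l\ge2}(2^{\lambda_l}-1)$ and $\lambda_1\prod_{l\ge2}(2^{\lambda_l}-1)$. We obtain similarly close bounds for excitatory networks and for every way of sharing membrane time constants within layers.

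The construction rests on a second result. One network of four excitatory neurons approximates, up to tempo, every periodic rhythm with a given number of spikes to a given accuracy, and the input period selects the rhythm. Layered networks of three neurons cannot do this, even with inhibition. Our constructions use very long times and fine precision. We prove that the exponential count requires observation time exponential in the width.

## 1 Introduction

A leaky integrate-and-fire (LIF) neuron that receives a regular spike train fires only if the period is below a cutoff. The input period therefore decides which part of a feedforward SNN carries spikes. She et al. (2022) call these parts *memory pathways* and use their number to explain the benefit of heterogeneous neurons and skip-layer connections. Their Lemma 4 orders each layer by cutoff and concludes that the largest possible number is the product of the widths.

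That argument assigns a single input frequency to every layer. After the first layer, however, the input is a sum of spike trains, and neurons with different time constants can disagree about which of two inputs is stronger. The true count depends on how irregular a regular input can become inside the network.

We show that four neurons can turn a regular input into an arbitrary rhythm, and we use this to determine the count almost exactly. All results concern the model of Section 3.2, in which neurons start at rest, reset to rest and have no refractory period. The contributions are:

- We prove that four is the least number of neurons with which networks without skip-layer connections approximate all rhythms, when the cycle length is unconstrained (Theorem 1).
- We determine the maximum number of memory pathways up to a factor $\lambda_1/(\lambda_1-5)$, for $\lambda_1\ge6$ and unlimited observation time (Theorem 2). Each later layer contributes $2^{\lambda_l}-1$ if its time constants are free, and $\lambda_l$ if they are equal.
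- We prove corresponding bounds for excitatory networks, where the first two widths add instead of multiplying (Theorem 3).
- We bound the further gain from skip-layer connections, and the number of pathways visible in a given time (Section 4).

These are existence results. Our cycle lengths grow like a tower of exponentials in the number of spikes per cycle, and we make no claim about training.

## 2 Related Work

The closest work is She et al. (2022), whose network class and capacity measure we use. We know of no later improvement of their count. Heterogeneity has since been analyzed through the memory capacity of recurrent SNN (Chakraborty & Mukhopadhyay, 2023). Other recent work counts constant regions under static inputs (Nguyen et al., 2025) or causal regions of single-spike networks (Singh et al., 2026; Dold et al., 2026). Those counts do not cover periodic inputs.

Hundrieser et al. (2025) represent finite and periodic patterns of length $K=4^q$ exactly with $O(\sqrt K)$ neurons, and prove nearly matching lower bounds. Theorem 1 has a weaker goal, approximation up to tempo on regular inputs, and reaches the optimal constant size. Fixed-size approximation is known for artificial networks with special activations (Maiorov & Pinkus, 1999; Yarotsky, 2021), including through the Chinese remainder theorem (Fan et al., 2026).

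Several ingredients have precedents. Gelastopoulos & Kopell (2020) study an LIF neuron that answers one pulse train according to the phase of another, which is the mechanism behind Lemma 2. Lemma 3 combines a Liouville-type number with the digit argument for the infinite VC dimension of sinusoids (Vapnik, 1995). Addressing neurons by bursts was proposed by Izhikevich et al. (2003), using resonance. Our three-neuron lower bound uses the three-gap theorem (Slater, 1967).

## 3 Approximation and Capacity Theory of Feedforward SNN

### 3.1 Definitions and Notations

**Definition 1** *Minimal Multi-neuron-dynamic Network* (She et al., 2022). The network has layers of widths $\lambda_1,\dots,\lambda_m$. One input feeds every neuron of layer 1, consecutive layers are fully connected, and each neuron has one conductance $G\in\mathbb R$ on all its outgoing synapses. "Network" has this meaning unless stated otherwise. A network is *excitatory* if every $G\ge0$.

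**Definition 2** *Memory Pathway.* Let the input spike at times $t,2t,3t,\dots$, and let $A_l(t)$ be the set of neurons in layer $l$ that are *active*, meaning that they fire at least once. The memory pathways are the distinct tuples $(A_1(t),\dots,A_m(t))$ with $A_m(t)\ne\emptyset$ and $t\in[T_{min},T_{max}]$.

These are the activation states counted in the proofs of Lemmas 4 and 5 of She et al. They should not be confused with chains of one neuron per layer, of which there are trivially $\prod_l\lambda_l$.

**Definition 3** *Groups and States.* Each layer is partitioned into groups, and the neurons of a group must share a time constant. Order each group by increasing threshold. A *state* of a layer is a nonempty union of initial segments of its groups. If layer $l$ has groups of sizes $w_1,\dots,w_\nu$, its number of states is

$$\mu_l=\prod_{j=1}^{\nu}(w_j+1)-1 .$$

A single group gives $\mu_l=\lambda_l$. Singleton groups, which leave the time constants free, give $\mu_l=2^{\lambda_l}-1$.

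**Definition 4** *Rhythm.* A neuron *plays* $y\in(0,1)^n$, with distinct entries, if for some cycle length $T$ its spike times are the positive elements of $T(\{0,y_1,\dots,y_n\}+\mathbb Z)$. It *approximates* $x\in(0,1)^n$ within $\epsilon$ if it plays some $y$ with $|y_i-x_i|<\epsilon$ for all $i$.

**Notations** The numbers $0<T_{min}<T_{max}$ are arbitrary and fixed. For a real number $x$, $\{x\}$ is its fractional part.

### 3.2 Modeling of Spiking Neuron

A neuron obeys $\tau_m\dot v=a+R_mI-v$, with Dirac pulses as input. It starts at $v_{reset}=a<v_{th}$ and has no refractory period. The rescaled potential $(v-a)\tau_m/R_m$ decays with time constant $\tau=\tau_m$ and jumps by $G$ at each incoming spike. When it exceeds a threshold $\theta>0$, the neuron fires and the potential returns to 0. We normalize the input conductance to 1. The common synaptic delay only shifts each layer in time, so we omit it.

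All spikes then occur at times $kt$, called *steps*. Put $\beta=e^{-t/\tau}$, let $I(k)$ be the total conductance arriving at step $k$, and define

$$V(k',k)=\sum_{i=k'+1}^{k}\beta^{k-i}I(i).\tag{1}$$

The potential at step $k$ is $V(k',k)$, where $k'$ is the neuron's preceding spike, or 0 if there is none.

**Remark** A neuron is active exactly when $\sup_kV(0,k)>\theta$. A first-layer neuron fires at the multiples of its *response rate* $\gamma(t)$, the least $k$ with $\sum_{i=0}^{k-1}\beta^i>\theta$. This rate is nondecreasing in $t$, with $\gamma=\infty$ for a silent neuron.

We call a response *stable* if all potentials, at all steps, stay a fixed positive distance from their thresholds, and every active neuron fires infinitely often.

**Lemma 1** *A stable response keeps its firing steps, and remains stable, under all sufficiently small changes of the input period and network parameters.*

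*Proof Sketch.* (Formal proof in Appendix A) The sum (1) is continuous in the parameters, uniformly in $k'$ and $k$.

### 3.3 Rhythm Approximation Theorem

We first show that two layers can sample a sum of decaying exponentials along an arithmetic progression chosen by the input period. We then find a sum that is large only on a very sparse set, whose points can be placed independently.

Let $E_s(x)=e^{-s\{x\}}/(1-e^{-s})$. Given $\alpha_i\in\mathbb Q$, $s_i>0$ and $G_i\in\mathbb R$ for $1\le i\le r$, define the periodic functions

$$F_\kappa(z)=\sum_{i=1}^rG_iE_{\kappa s_i}(z\alpha_i),\qquad z\in\mathbb Z,\ \kappa>0.\tag{2}$$

**Lemma 2** *Let $\kappa_j>0$ and $b_j\notin F_{\kappa_j}(\mathbb Z)$ for $1\le j\le\lambda$. Let $h_1,\dots,h_R\in\mathbb Z$ and $\delta>0$. There are a network of widths $(r+1,\lambda)$, periods $t_1<\dots<t_R$ in $(T_{min},T_{max})$ and positive integers $q_1,\dots,q_R$ such that:*

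1. *At period $t_\rho$ the response is stable and all of layer 1 is active.*
2. *At $t_\rho$, neuron $j$ of layer 2 fires exactly at the steps $kq_\rho$ with $k\ge1$ and $F_{\kappa_j}(kh_\rho)>b_j$.*
3. *The numbers $q_\rho t_\rho$ are within a factor $1+\delta$ of each other.*
4. *Layer 1 has one time constant and conductances $G_0,G_1,\dots,G_r$, with $G_0>0$. Neuron $j$ has threshold $G_0+b_j$ and time constant proportional to $1/\kappa_j$.*

*Proof Sketch.* (Formal proof in Appendix A) In layer 1, $r$ *counters* with fixed response rates create a subthreshold background. The remaining neuron, the *probe*, works near its cutoff, where its response rate takes every large integer value. Layer 2 can fire only when the probe does, so it samples the background.

**Lemma 3** *For $n\ge1$ and $\epsilon>0$ there are powers of two $Q$ and $g$, a number $\alpha\in g^{-1}\mathbb Z$ and a set $Z=\{0<z_1<\dots<z_n\}\subset\{0,\dots,g-1\}$ such that:*

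1. *For integers $0\le z<g$, the number $Q^{-z}+2^{-\{z\alpha\}}$ is above 1 if $z\in Z$, and below 1 otherwise.*
2. *For every $x\in(0,1)^n$ there is an odd $u$ with $|\{uz_i/g\}-x_i|<\epsilon$ for all $i$.*

*Proof Sketch.* (Formal proof in Appendix B) Take $\alpha$ to be a sum of reciprocals of rapidly growing integers $z_i$. Separate digits of $u$ control separate points $\{uz_i/g\}$.

**Theorem 1** *(a) For all $n\ge1$ and $\epsilon>0$ there is one excitatory network of widths $(3,1)$ with the following property. Every $x\in(0,1)^n$ is approximated within $\epsilon$ by its output neuron, for all input periods in some open subinterval of $[T_{min},T_{max}]$.*

*(b) Some $x\in(0,1)^{18}$ is not approximated within $10^{-4}$ by any neuron of any network with at most three neurons, at any input period.*

*Proof Sketch.* (Formal proof in Appendix B) Part (a) combines Lemmas 2 and 3. For (b), the positions of short interspike intervals in a neuron driven by two regular trains are marked by two sets with three gap lengths each. Nine close pairs of spikes can be placed to violate this.

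### 3.4 Network Structure and Memory Pathways

To turn rhythms into pathways, we need a spike pattern that selects any prescribed states of the later layers. We also need layer 2 to emit that pattern while it is in a prescribed state itself.

**Lemma 4** *Fix widths and groups for layers $3,\dots,m$. There are parameters for these layers with nonnegative conductances, numbers $n\ge1$ and $\eta>0$, and an $n$-point key $X_A\subset[0,1]$ for each tuple $A$ of their states, with the following property.*

*Suppose layer 3 receives unit spikes in blocks separated by silences of length at least 1. Suppose each block is a single spike or a translate of $X_A$ with its points moved by at most $\eta$, and infinitely many blocks are of the second kind. Then the active sets are $A$ and the response is stable.*

*Proof Sketch.* (Formal proof in Appendix C) Fast neurons ignore slow bursts, and neurons with high thresholds ignore short ones. So a burst can select one group and make it emit one spike. Bursts of bursts do this in successive layers.

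**Lemma 5** *Fix a layer of width $\lambda$ with $\nu$ groups, a number $\epsilon>0$, and pairs $(A^\rho,x^\rho)$ for $1\le\rho\le R$, each consisting of a state and a point of $(0,1)^n$. There are a network of widths $(6,\lambda)$ respecting the groups, periods $t_1<\dots<t_R$ in $(T_{min},T_{max})$, and cycle lengths $T_\rho$ within a factor $1+\epsilon$ of each other, such that at $t_\rho$:*

1. *The response is stable, all of layer 1 is active, and $A_2=A^\rho$.*
2. *The first neuron of each active group $j$ fires exactly at the positive times in $T_\rho(\sigma_j+\{0,y_1,\dots,y_n\}+\mathbb Z)$, where $|y_i-x^\rho_i|<\epsilon$ and $|\sigma_j-j/(\nu+1)|<\epsilon$.*

*Layer 1 has one time constant and exactly one inhibitory neuron.*

*Proof Sketch.* (Formal proof in Appendix D) Two further counters form a difference of exponentials whose peak moves with the time constant of the receiving neuron. Each group's peak lies at a fraction with its own prime denominator, so the probe can visit or avoid the peaks independently. A fifth counter sets their heights.

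Fix the widths and groups, with $m\ge2$. Let $M$ be the maximum number of memory pathways over all networks, and $M^+$ the maximum over excitatory networks.

**Theorem 2** *If $\lambda_1\ge6$, then*

$$(\lambda_1-5)\prod_{l=2}^m\mu_l\ \le\ M\ \le\ \lambda_1\prod_{l=2}^m\mu_l .$$

*One inhibitory neuron suffices for the lower bound.*

**Theorem 3** *If $\lambda_1\ge3$, then*

$$(\lambda_1+\lambda_2-3)\prod_{l=3}^m\mu_l\ \le\ M^+\ \le\ (\lambda_1+\lambda_2-1)\prod_{l=3}^m\mu_l .$$

*Proof Sketch.* (Formal proofs in Appendix E) Active sets are nested within each group and within layer 1. In an excitatory network they are nested across the first two layers together. For the lower bounds, the first two layers play the keys of Lemma 4.

**Remark** Both upper bounds hold for all widths. In the constructions, all conductances are nonzero and all thresholds are distinct. Each counted pathway occurs on an open interval of periods, and its neurons fire infinitely often. Thus the lower bounds rely on neither exact ties nor transients.

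## 4 Consequences for SNN Architecture

**Heterogeneous Network** For $m\ge2$ layers of width $\lambda$, Theorems 2 and 3 give Table 1. Each entry is correct up to a factor $1-O(1/\lambda)$, uniformly in $m$.

Table 1: Maximum number of memory pathways

| Time constants | Any signs | Excitatory |
|---|---|---|
| One per layer | $\lambda^m$ | $2\lambda^{m-1}$ |
| Free | $\lambda(2^\lambda-1)^{m-1}$ | $2\lambda(2^\lambda-1)^{m-2}$ |

In our model $a$ and $R_m$ enter only through $\theta$. Varying $a$ under a shared $\tau_m$, the kind of heterogeneity that She et al. optimize, therefore belongs to the first row. Their product is asymptotically correct there when inhibition is allowed.

With free time constants the product is not an upper bound. Widths $(3,1,4)$ already allow at least 15 pathways, against a product of 12. With $N\ge5$ neurons, widths $(3,1,N-4)$ allow at least $2^{N-4}-1$. Hence the optimum over all widths is $\Theta(2^N)$, while every product of widths is at most $3^{N/3}$.

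**Skip-layer Connection** Allow arbitrary skip-layer connections and an individual conductance and delay on every synapse, with the input still feeding only layer 1. The sets $A_1(t)$ remain nested, so there are at most $\lambda_12^{\lambda_2+\dots+\lambda_m}$ pathways. For equal widths $\lambda\ge6$ and free time constants, these additions together improve on Theorem 2 by a factor of at most

$$\frac{\lambda}{\lambda-5}\,(1-2^{-\lambda})^{-(m-1)} .$$

This tends to 1 when $\lambda\to\infty$ and $m2^{-\lambda}\to0$.

**Observation Time** The additional pathways cannot all appear quickly.

**Lemma 6** *If activity is judged on the first $K$ steps only, a network has at most $\prod_l(2\lambda_lK^3+1)$ memory pathways.*

*Proof Sketch.* (Formal proof in Appendix E) Every firing decision is the sign of a polynomial in $\beta$.

Observing $(2^\lambda-1)^{m-1}$ pathways in $m\ge2$ layers of width $\lambda$ therefore requires $K=2^{\Omega(\lambda)}$.

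## 5 Conclusion

With unlimited time, a regular input and four LIF neurons approximate any rhythm up to tempo. Such rhythms can select every combination of states in the later layers. The number of memory pathways is therefore governed by how time constants are shared, and Theorems 2 and 3 determine it up to an additive constant in the first factor. The exact count remains open, as does the gap between the exponential time of Lemma 6 and the much longer times of our constructions.

## A Stability and Sampling

*Proof of Lemma 1.* Mark perturbed quantities with a tilde, and let $C$ bound $|I|$. If the firing steps of the preceding layer are unchanged, then for all $k'<k$,

$$|\tilde V(k',k)-V(k',k)|\le C\left|\frac1{1-\tilde\beta}-\frac1{1-\beta}\right|+\frac{\sup|\tilde I-I|}{1-\tilde\beta}.$$

For a small perturbation, this bound plus $|\tilde\theta-\theta|$ is less than half the margin. Induction on the layer, and then on the step, shows that no firing decision changes and that half the margin remains. ∎

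*Proof of Lemma 2.*

**Counter rates.** Write $\alpha_i=c_i/g_i$ in lowest terms, and let $g$ be the least common multiple of the $g_i$. Units modulo $g_i$ lift to units modulo $g$. So for large $L$ there is a positive integer $a_i$, coprime to $g$, with

$$a_ic_i\equiv1\pmod{g_i},\qquad |a_i-Ls_i/g_i|\le g .$$

Put $p_i=g_ia_i$, so that $p_i/L\to s_i$ as $L\to\infty$. Say that $q$ *encodes* $h$ if $q\equiv0\pmod{a_1\cdots a_r}$ and $q\equiv h\pmod g$. By the Chinese remainder theorem, these $q$ form one residue class modulo $ga_1\cdots a_r$. They satisfy $q/a_i\equiv qc_i\equiv hc_i\pmod{g_i}$, and hence

$$kq/p_i\equiv kh\alpha_i\pmod1\qquad\text{for all }k\in\mathbb Z.\tag{3}$$

**Background.** Fix $\omega\in(T_{min},T_{max})$. Give neuron $j$ the time constant $\tau_j=L\omega/\kappa_j$, and put $\beta_j=e^{-t/\tau_j}$. Define

$$B_j(k)=\sum_iG_i\frac{\beta_j^{\,k\bmod p_i}}{1-\beta_j^{p_i}}=\sum_iG_iE_{p_it/\tau_j}(k/p_i).$$

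Trains with conductances $G_i$ at the multiples of $p_i$ contribute $B_j(k)-\beta_j^{k-k'}B_j(k')$ to $V(k',k)$.

Let $4\eta=\min_{j,z}|F_{\kappa_j}(z)-b_j|$, which is positive by periodicity. We have $p_it/\tau_j=\kappa_j(p_i/L)(t/\omega)$. By (3), we can fix a large $L$ and a short interval $J=[\omega',\omega]\subset(T_{min},T_{max})$ such that

$$|B_j(kq)-F_{\kappa_j}(kh)|\le\eta\tag{4}$$

for all $j,k,h$, all $t\in J$ and all $q$ encoding $h$.

**First layer.** Give every first-layer neuron the time constant $\omega$, and put $S_k(t)=\sum_{i=0}^{k-1}e^{-it/\omega}$. Counter $i$ has conductance $G_i$ and a threshold strictly between $S_{p_i-1}(\omega)$ and $S_{p_i}(\omega)$. Shorten $J$ so that these strict inequalities hold throughout $J$. The counter then has response rate $p_i$.

The probe has threshold $\theta_0=S_\infty(\omega)\in(1,2)$. For $k\ge2$, the function $S_k$ decreases strictly from $k$ to 1, so $S_k(\omega_k)=\theta_0$ for a unique $\omega_k$. Since $S_k$ increases strictly to $S_\infty$ with $k$, the $\omega_k$ increase strictly to $\omega$. On $(\omega_{q-1},\omega_q)$ we have $S_{q-1}<\theta_0<S_q$, so the probe has response rate $q$.

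**Second layer.** Let $\bar\beta<1$ bound every $\beta_j$ on $J$. Let $C$ bound $\sum_{i=1}^r|G_i|/(1-\bar\beta)$ and every $|b_j|$. Give the probe the conductance $G_0=(2C+2\eta)/(1-\bar\beta)$, and set $\theta_j=G_0+b_j>0$. Consider $t\in J$ at which the probe's rate $q$ encodes $h$ and satisfies

$$\bigl(C+G_0/(1-\bar\beta)\bigr)\bar\beta^{\,q}\le\eta.\tag{5}$$

At a step not divisible by $q$, the counters contribute at most $C$, the latest probe spike at most $G_0\bar\beta$, and earlier probe spikes at most $\eta$. The potential is thus at most $G_0-C-\eta\le\theta_j-\eta$, and neuron $j$ does not fire.

At step $kq$, the last reset is therefore at least $q$ steps old. By (5), the potential is within $\eta$ of $G_0+B_j(kq)$. By (4), it is within $2\eta$ of $G_0+F_{\kappa_j}(kh)$. So the neuron fires exactly when $F_{\kappa_j}(kh)>b_j$, with margin at least $2\eta$. This condition is periodic in $k$, so the response is stable.

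**Input periods.** Choose $q_1<\dots<q_R$, with $q_\rho$ encoding $h_\rho$ and consecutive differences at most $ga_1\cdots a_r$. Choose $t_\rho\in(\omega_{q_\rho-1},\omega_{q_\rho})$. For large $q_1$, all $t_\rho$ lie in $J$, (5) holds, and $q_Rt_R\le(1+\delta)q_1t_1$. ∎

## B Proof of Theorem 1

*Proof of Lemma 3.* Take a power of two $Q\ge\max(8,2/\epsilon)$. Then $Q^z\ge8z$ for all integers $z\ge1$. Define

$$z_1=1,\qquad z_{i+1}=z_iQ^{z_i},\qquad g=z_{n+1},\qquad \alpha=\sum_{i=2}^{n+1}\frac1{z_i}.$$

**Part 1.** Write $\alpha=a_i/z_i+\Delta_i$, where $\Delta_i=\sum_{j=i+1}^{n+1}1/z_j$. The number $a_i$ is an integer, and it is odd for $i\ge2$. Also $\Delta_{n+1}=0$, and $1/z_{i+1}\le\Delta_i\le8/(7z_{i+1})$ for $i\le n$.

The case $z=0$ is clear. Let $z_i\le z<z_{i+1}$ and $y=\{z\alpha\}$.

- If $z=z_i$, then $y=z_i\Delta_i\le\frac87Q^{-z}$.
- If $z_i<z\le2z_i$, then $z\Delta_i\le\frac{16}7Q^{-z_i}<1/z_i$. Adding $z\Delta_i$ to $za_i/z_i$ does not reach the next integer. Hence $y\ge z\Delta_i>Q^{-z_i}\ge8Q^{-z}$.
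- If $2z_i<z<z_{i+1}$, then $za_{i+1}/z_{i+1}$ is not an integer, and $0\le z\Delta_{i+1}\le\frac87Q^{-z_{i+1}}<1/z_{i+1}$. Hence $y\ge1/z_{i+1}\ge8Q^{-2z_i}>8Q^{-z}$.

On $[0,1]$ we have $y/2\le1-2^{-y}\le y\ln2$. Since $\frac87\ln2<1$, we get $1-2^{-y}<Q^{-z}$ in the first case, and $1-2^{-y}>Q^{-z}$ in the other two.

**Part 2.** Put $D_i=z_{i+1}/z_i$ and $d_i=\lfloor x_iD_i\rfloor$. If $d_n$ is even, increase it by 1. As $D_n$ is even, all $d_i$ remain below $D_i$. The integer $u=\sum_{j=1}^nd_jg/z_{j+1}$ is odd. Modulo 1,

$$\frac{uz_i}g\equiv z_i\sum_{j=i}^n\frac{d_j}{z_{j+1}}\in\left[\frac{d_i}{D_i},\frac{d_i+1}{D_i}\right),$$

because $d_j/z_{j+1}\le1/z_j-1/z_{j+1}$. The distance to $x_i$ is less than $2/Q\le\epsilon$. ∎

The function in part 1, extended with period $g$, is $F_1$ in (2) for the data

$$(\alpha_1,s_1,G_1)=(1/g,\ g\ln Q,\ 1-Q^{-g}),\qquad(\alpha_2,s_2,G_2)=(\alpha,\ \ln2,\ 1/2).\tag{6}$$

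*Proof of Theorem 1(a).* Apply Lemma 2 to (6), with one output neuron and $\kappa_1=b_1=1$. Let the $h_\rho$ list all odd residues modulo $g$. Given $x$, take $u$ from Lemma 3 and $\rho$ with $h_\rho u\equiv1\pmod g$. At $t_\rho$ the output fires exactly at the steps $kq_\rho$ with $k\ge1$ and $k\in uZ+g\mathbb Z$. It therefore plays $y_i=\{uz_i/g\}$ with cycle length $gq_\rho t_\rho$. These points are distinct and nonzero because $u$ is a unit. Lemma 1 gives an open interval of periods. ∎

*Proof of Theorem 1(b).* Let $\epsilon=10^{-4}$. Let $x$ consist of the nine pairs $2^i/1024$ and $2^i/1024+\epsilon$, for $1\le i\le9$. Suppose a neuron approximates $x$ within $\epsilon$, with a cycle of $P$ steps.

A neuron driven by a single regular train is silent or regular. So the network has widths $(2,1)$, and our neuron receives

$$I(k)=G_1\mathbf 1[p\mid k]+G_2\mathbf 1[q\mid k]$$

for some positive integers $p,q$. Extend $I$ and (1) to all integers.

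**Windows ending at a spike.** Let $k$ be a spike, and $k^-$ the preceding spike or 0. We claim that

$$V(i,k)>\theta\ \text{ for }0\le i\le k^-,\qquad V(i,k)\ge0\ \text{ for }0\le i\le k.\tag{7}$$

For $k^-\le i<k$ we have $V(k^-,i)\le\theta<V(k^-,k)$. Hence $V(i,k)=V(k^-,k)-\beta^{k-i}V(k^-,i)>0$. For $i\le k^-$, induction over spikes gives $V(i,k)=\beta^{k-k^-}V(i,k^-)+V(k^-,k)>\theta$. This proves (7).

The two spikes of each pair are at most $d=\lfloor3\epsilon P\rfloor$ steps apart, so $d\ge1$. Define

$$\Lambda=\{k\in\mathbb Z:\ V(k-j,k)>\theta\text{ for all }j\ge d\}.$$

The later spike $k$ of each pair lies in $\Lambda$. To see this, apply (7) at the spikes $k+NPpq$ for large $N$, and use the periodicity of $I$. Conversely, for every $k\in\Lambda$ with $k\ge d$ there is a spike in $(k-d,k]$. Otherwise the potential at $k$ would be $V(k-j,k)>\theta$ for some $j\ge d$, and the neuron would fire at $k$.

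**Three gaps.** Let $q\mid k$ and $v=k\bmod p$. Then $V(k-j,k)$ is a term depending only on $j$, plus

$$G_1\sum_{i\ge0:\ v+ip<j}\beta^{v+ip}.$$

This is monotone in $v$, in the same direction for every $j$. So $\Lambda\cap q\mathbb Z$ consists of the multiples of $q$ whose residue modulo $p$ lies in an interval. By the three-gap theorem, differences between consecutive elements of such a set take at most three values. The same holds for $\Lambda\cap p\mathbb Z$.

For completeness we recall the standard proof. Translate the interval to $\{0,\dots,L-1\}$. Call $(e,f)$ a *move* if $e\ge1$, $|f|<L$ and $f\equiv eq\pmod p$. Let $(e_1,f_1)$ and $(e_2,f_2)$ be moves with least $e$ subject to $f\ge0$ and $f\le0$, respectively. Suppose the first return from $v$ is a move $(e,f)$ with $f\ge0$ and $e>e_1$. Then $v+f_1\ge L$, so $f<f_1$. The move $(e-e_1,f-f_1)$ shows that $e\ge e_1+e_2$. Thus $v+f_2<0$, so $0\le v+f_1+f_2<L$ and $e=e_1+e_2$. The case $f\le0$ is symmetric. Every return time is therefore $e_1$, $e_2$ or $e_1+e_2$.

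**Contradiction.** Every spike occurs at a multiple of $p$ or $q$. By symmetry, assume that $\Lambda\cap q\mathbb Z$ contains the later spikes of five pairs in the first cycle. Between the first and last of these five, every element of $\Lambda$ lies in one of the disjoint windows

$$P\cdot\left(2^i/1024-\epsilon,\ 2^i/1024+5\epsilon\right).$$

At least four gaps of $\Lambda\cap q\mathbb Z$ therefore join different windows, each joining a different pair $i<j$. Such a gap is within $6\epsilon P$ of $P(2^j-2^i)/1024$. The numbers $2^j-2^i$ are distinct even integers, and $12\epsilon<2/1024$. So these gaps have four different lengths, a contradiction. ∎

## C Proof of Lemma 4

*Proof.* We work in continuous time.

**One layer.** Let the groups $c=1,\dots,\nu$ have sizes $w_c$. Choose thresholds

$$c+\tfrac12<\theta_{c,1}<\dots<\theta_{c,w_c}<c+1,$$

and write $\theta_{c,w_c+1}=c+1$. Give the first neuron of each group conductance 1 and the others conductance 0.

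For $c=\nu,\dots,1$ in turn, choose $\tau_c$ so small that $e^{-d_{c',i}/\tau_c}<1/3$ for all spacings $d_{c',i}$ already chosen with $c'>c$. Then use the intermediate value theorem to choose $d_{c,i}>0$, for $1\le i\le w_c$, with

$$\theta_{c,i}<\sum_{k=0}^{c}e^{-kd_{c,i}/\tau_c}<\theta_{c,i+1}.$$

A *burst of type $(c,i)$* consists of $c+1$ unit spikes with spacing $d_{c,i}$. Apply it to the layer at rest.

- In groups $c'<c$, potentials stay below $3/2$, so no neuron fires.
- In groups $c'>c$, potentials are at most $c+1$, so no neuron fires.
- In group $c$, potentials are at most $c$ until the last spike, at which exactly the first $i$ neurons fire.

The layer thus sends one unit spike, at the end of the burst, and no potential equals a threshold.

**Several layers.** We build the layers backwards and maintain the following property. Every tuple of states is activated exactly, from rest, by a finite key with at least $\max_l\lambda_l$ points, and no potential equals a threshold. With no layers, any set of that size is a key.

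Suppose layers $l+1,\dots,m$ are built, and let $X$ be the key for $(A_{l+1},\dots,A_m)$. A state $A_l$ specifies a type $(c,i)$ for each group $c$ that it meets, where $i$ is the length of its segment. Assign one of these types to each point of $X$, using each type at least once. Replace each point by a burst of its type ending at that point.

Multiply all time constants and spacings of layer $l$ by $\zeta>0$. The response to one burst from rest is unchanged. As $\zeta\to0$, the bursts become disjoint and the potentials in layer $l$ just before each burst tend to 0. There are finitely many tuples, so one small $\zeta$ makes every burst act as it does from rest. Layer $l$ then has active set $A_l$ and sends exactly $X$, which completes the induction.

**Repetition.** A single spike arriving near rest causes no firing. We can therefore append widely spaced spikes until all keys have the same size $n$.

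While the firing decisions are fixed, the potentials at the input times of a block depend continuously on those times and on the initial potentials. So for some $\eta>0$, each key and the single spike keep their firing decisions, with a uniform margin, under displacements up to $\eta$ and initial potentials in $[0,\eta]$. Between input spikes, potentials are nonnegative, below threshold and decaying. A sufficiently long silence brings them all below $\eta$.

Rescale time so that this silence and all keys have length at most 1, and decrease $\eta$ accordingly. Induction over the blocks proves the lemma. ∎

## D Proof of Lemma 5

*Proof.* Take $g$ and $Z$ from Lemma 3, and let $\phi_\kappa$ be the function (2) for the data (6). By continuity, there is an open interval $\mathcal K\ni1$ such that, for $\kappa\in\mathcal K$, we have $\phi_\kappa>1$ on $Z+g\mathbb Z$ and $\phi_\kappa<1$ elsewhere.

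**A moving peak.** Put $H_\kappa=E_\kappa-E_{2\kappa}$. On $[0,1)$ this is a concave quadratic in $e^{-\kappa x}$, with vertex at $e^{-\kappa x}=(1+e^{-\kappa})/2$. Its unique maximum is at

$$\xi(\kappa)=\frac12-\frac1\kappa\ln\cosh\frac\kappa2\in\left(0,\tfrac12\right).$$

Since $\ln\cosh$ is strictly convex and vanishes at 0, $\xi$ is strictly decreasing. So $\xi(\mathcal K)$ is an open interval.

Choose $\delta>0$ with $(1+\delta)^{\nu+1}\le1+\epsilon$. By the prime number theorem, $[Y,(1+\delta)Y]$ contains distinct odd primes $\pi_1,\dots,\pi_{2\nu}$ for large $Y$. Take $Y>\lambda+1$, with $1/Y$ smaller than both $\epsilon$ and the length of $\xi(\mathcal K)$. Let $\Pi$ be the product of these primes.

For $j\le\nu$, choose $\kappa_j\in\mathcal K$ and an integer $c_j$ with $\xi(\kappa_j)=c_j/\pi_j$. Put $d_j=\lfloor j\pi_j/(\nu+1)\rfloor$ and $\sigma_j=d_j/\pi_j$. Both $c_j$ and $d_j$ are nonzero modulo $\pi_j$, and $|\sigma_j-j/(\nu+1)|<\epsilon$.

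**Encoding the segments.** Let group $j$ have size $w_j$, and let $i_j(A)$ be the number of its neurons in a state $A$. For each state choose a positive integer $D_A$, coprime to $2\Pi$, with

$$D_Ac_j\equiv w_j+1-i_j(A)\pmod{\pi_j}\qquad(j\le\nu).$$

This is possible because the right sides are nonzero modulo $\pi_j$. The conditions are periodic modulo $2\Pi$, so we can make all ratios $D_A/D_{A'}$ less than $1+1/\lambda$. Then

$$\psi_j(A):=\frac{w_j+1-i_j(A)}{\pi_jD_A}\quad\text{satisfies}\quad\psi_j(A)<\psi_j(A')\ \text{ whenever }i_j(A)>i_j(A').\tag{8}$$

Put $D=\prod_AD_A$ and

$$F_\kappa(z)=\phi_\kappa(z)+G_3H_\kappa(z/\Pi)+G_5E_\kappa(z/\Pi+z/D).$$

This has the form (2), with $r=5$ and $G_4=-G_3$. Set $b_{j,1}=1+G_3H_{\kappa_j}(c_j/\pi_j)$. Each term takes finitely many values. So for large $G_3>0$ and then small $G_5>0$, we have $F_{\kappa_j}(z)>b_{j,1}$ if

$$z\in Z+g\mathbb Z\quad\text{and}\quad z\equiv c_j\Pi/\pi_j\pmod\Pi,\tag{9}$$

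and $F_{\kappa_j}(z)<b_{j,1}$ otherwise.

**Choice of the progression.** Consider a listed pair $(A,x)$, and take $u$ from Lemma 3. Choose $\mathcal S\subset\{1,\dots,2\nu\}$ of size $\nu$ whose elements up to $\nu$ are exactly the groups meeting $A$. Put $P=g\prod_{i\in\mathcal S}\pi_i$. The moduli $g,\pi_1,\dots,\pi_{2\nu},D$ are pairwise coprime, so there is an integer $h$ with

$$\begin{aligned}
huP/g&\equiv1&&\pmod g,\\
hd_jP/\pi_j&\equiv c_j\Pi/\pi_j&&\pmod{\pi_j}\quad(j\in\mathcal S,\ j\le\nu),\\
h&\equiv1&&\pmod{\pi_i}\quad(i\in\mathcal S,\ i>\nu),\\
h&\equiv0&&\pmod{\pi_i}\quad(i\notin\mathcal S),\\
h&\equiv D/D_A&&\pmod D.
\end{aligned}$$

If group $j$ misses $A$, then $z=kh$ never satisfies (9), because it fails modulo $\pi_j$.

If group $j$ meets $A$, the second condition in (9) is equivalent to $k\equiv d_jP/\pi_j\pmod{P/g}$. For $z'\in Z$, the condition $kh\equiv z'\pmod g$ is equivalent to $k\equiv uz'P/g\pmod g$. Together they say that $k\equiv d_jP/\pi_j+uz'P/g\pmod P$. Hence $kh$ satisfies (9) exactly when

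$$k/P\in\sigma_j+uZ/g+\mathbb Z.\tag{10}$$

**Remaining thresholds.** In each residue class modulo $P$ given by (10), $k$ takes every value modulo $D_A$. The argument of the last term of $F_{\kappa_j}(kh)$ is $c_j/\pi_j+k/D_A$ modulo 1. Its least fractional part is $\{D_Ac_j/\pi_j\}/D_A=\psi_j(A)$. Therefore, when $i_j(A)\ge1$,

$$\max_{k\ge1}F_{\kappa_j}(kh)=\Phi_j(A):=\max_Z\phi_{\kappa_j}+G_3H_{\kappa_j}(c_j/\pi_j)+G_5E_{\kappa_j}(\psi_j(A)).$$

By (8), $\Phi_j(A)>\Phi_j(A')$ whenever $i_j(A)>i_j(A')\ge1$. For $2\le i\le w_j$, choose $b_{j,i}\notin F_{\kappa_j}(\mathbb Z)$ above every $\Phi_j(A)$ with $i_j(A)=i-1$ and below every $\Phi_j(A)$ with $i_j(A)=i$.

Apply Lemma 2 to the pairs $(\kappa_j,b_{j,i})$ and the chosen integers $h$. Neuron $(j,i)$ is active exactly when $i\le i_j(A)$. By (10), the first neuron of each active group has the required spike times, with $T_\rho=Pq_\rho t_\rho$. The possible values of $P$ are within a factor $(1+\delta)^\nu$ of each other, so the $T_\rho$ are within a factor $1+\epsilon$. ∎

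## E Memory Pathways in SNN

*Proof of the upper bounds in Theorems 2 and 3.* All neurons of a group have the same value of $\sup_kV(0,k)$, so the active ones form an initial segment. In a pathway every layer is nonempty, and is therefore in one of its $\mu_l$ states.

Suppose a neuron receives trains at the multiples of finite rates $\gamma_i(t)$, with conductances $G_i\ge0$. Then

$$\sup_kV(0,k)=U(t):=\sum_i\frac{G_i}{1-e^{-\gamma_i(t)t/\tau}}.\tag{11}$$

Indeed, each train contributes at most its term, and all terms are approached together along common multiples of the rates. Silent trains are omitted from the sum.

Formula (11) applies to layer 1, with one train and $\gamma=1$. So $A_1(t)$ can only shrink as $t$ grows, and it has at most $\lambda_1$ nonempty values. This gives the bound on $M$.

In an excitatory network, (11) also applies to layer 2. The rates $\gamma_i(t)$ are nondecreasing, so $U$ is nonincreasing. The sets $A_1(t)\cup A_2(t)$ are therefore nested. In a pathway their sizes lie between 2 and $\lambda_1+\lambda_2$, which leaves at most $\lambda_1+\lambda_2-1$ values. This gives the bound on $M^+$. ∎

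**Remark** The lower bounds use *markers*. A marker is an added neuron of conductance 0 in a layer to which (11) applies, with the same time constant as the rest of that layer. Let $t_1<\dots<t_R$ be periods at which it receives some train of positive conductance. Then $U(t_1)>\dots>U(t_R)$, so a threshold in $(U(t_{\rho+1}),U(t_\rho))$ makes it active exactly at $t_1,\dots,t_\rho$.

This can be done stably. At each period the marker's potentials have the form $B(k)-\beta^{k-k'}B(k')$, where $B$ is periodic with maximum $U$. The set of such numbers has countable closure, and we choose the threshold outside these $R$ closures. If $U>\theta$, the same formula shows that the marker has no last spike.

*Proof of the lower bound in Theorem 2.* Take layers $3,\dots,m$ and their keys from Lemma 4. If $m=2$, use the single key $\{0\}$. Let $\nu$ be the number of groups in layer 2, and put $T=5(\nu+1)$.

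List all tuples of states $(A_2,\dots,A_m)$, and concatenate $\lambda_1-5$ copies of the list. To an entry whose later layers have key $X$, associate the pair $(A_2,(2+X)/T)$. Apply Lemma 5. In layer 2, give the first neuron of each group conductance 1 and the others conductance 0.

Measure time in units of $T_1/T$, and scale the time constants of the later layers to this unit. As $\epsilon\to0$, all cycle lengths tend to $T$. Measured from the start of any cycle, the spikes sent by an active group $j$ tend to $5j$ and $5j+2+X$. These limiting blocks lie in $(0,T)$ and are separated by at least 2, including across cycles. For small $\epsilon$, Lemma 4 therefore applies, and every entry is realized stably at its own period.

Add $\lambda_1-6$ markers to layer 1, one for each boundary between consecutive copies of the list. Different copies now have different sets $A_1$. This gives $(\lambda_1-5)\prod_{l\ge2}\mu_l$ pathways. Layer 1 has one time constant, so it respects any grouping.

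By Lemma 1, we may make all zero conductances slightly positive and all thresholds distinct, and each pathway persists on an open interval. Only $G_4$ is negative. ∎

*Proof of the lower bound in Theorem 3.* Take the later layers and keys as before. Concatenate $\lambda_1+\lambda_2-3$ copies of the list of tuples $(A_3,\dots,A_m)$. For an entry with key $X$, take $u$ from Lemma 3 for the rhythm $(2+X)/5$, and put $h\equiv u^{-1}\pmod g$.

Lemma 2 with the data (6) and $\kappa_1=b_1=1$ gives an excitatory network of widths $(3,1)$. It approximates these rhythms at increasing periods, with nearly equal cycle lengths. Give its output neuron conductance 1, and take one fifth of the first cycle length as the time unit of the later layers. For small $\epsilon$ and $\delta$, each cycle sends a perturbed copy of $2+X$ and a single spike near 5. Lemma 4 applies.

Add $\lambda_1-3$ markers to layer 1 and $\lambda_2-1$ markers to layer 2, one for each of the $\lambda_1+\lambda_2-4$ boundaries between copies. All entries now give distinct pathways. Each of the first two layers has one time constant, so any grouping is respected. Lemma 1 finishes the proof as before. ∎

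*Proof of Lemma 6.* Consider an interval of periods, possibly a single point, on which the firing steps up to $K$ of all layers before $l$ are constant. The decisions of layer $l$ are determined by the signs of at most $\lambda_lK^2$ functions $V(k',k)-\theta$, with $0\le k'<k\le K$. Each is a polynomial of degree less than $K$ in its neuron's $\beta=e^{-t/\tau}$. So each vanishes identically or has fewer than $K$ zeros in $t$.

The isolated zeros cut the interval into at most $2\lambda_lK^3+1$ points and subintervals. On each of these, the firing steps of layer $l$ up to $K$ are also constant. Multiplying over the layers gives the bound. ∎
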